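\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,numbered=no,style=definition]{definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\renewcommand{\hat}{\widehat}

\title{How Many Extra Dimensions Does the EM Perspective\\ of Directional Mean Shift Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directional mean shift (DMS) algorithm with the von Mises kernel on the unit sphere $\Omega_q$ is the EM algorithm of a mixture model on $\Omega_{q+1}$, provided that the observed point is a pole. We ask how large the sphere must be for the EM algorithm to be DMS, up to an orthogonal change of coordinates, whichever point is observed. For regular models, the exact answer is the least number of infinitesimal rotations that span every tangent space of $\Omega_q$. This number is $2q-\mathcal O(\log q)$, equals $2q-1$ when $q$ is a power of two, and is at most $q+1$ exactly for $q=1,2,3,6,7$. The construction yields a random orthogonal matrix with at most $2q-1$ parameters that sends every unit vector to an exactly uniform one. Without regularity, we show that $(\frac12-o(1))\sqrt q$ extra dimensions are still necessary.
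\end{abstract}

\section{Introduction}

The mean shift algorithm finds the modes of a kernel density estimator (KDE) by repeated local averaging. \citet{CP2007} showed that Gaussian mean shift is an Expectation-Maximization (EM) algorithm. He treats the KDE as a mixture, translates it by an unknown vector, and fits that vector to one observation at the origin. The origin plays no special role, since any other observation gives mean shift on a translated copy of the data.

A general sphere has no translations. \citet{ZC2021} dealt with this by adding a dimension. They built a mixture model on $\Omega_{q+1}$ whose EM algorithm is the directional mean shift (DMS) algorithm on $\Omega_q$ when the north pole is observed. Here the choice of observation matters. The identity fails at every point except the two poles (Section~\ref{sec:lift}), so it holds with probability zero under the model itself. This leads to the following question.
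\begin{quote}
\emph{What is the smallest sphere carrying a mixture model whose EM algorithm is the DMS algorithm whichever point is observed?}
\end{quote}

We have not found this question in the literature. The closest idea is the suggestion of \citet{SM2009} to replace translations by a group action; see Remark~1 of \citet{ZC2021}. A transitive group of rotations can indeed serve as the sample space. However, such groups have dimension of order $q^2$, and for even $q\ne6$ the only connected one is $SO(q+1)$ \citep{MS1943,Borel1949}. We will see that the question amounts to finding a random orthogonal matrix with few parameters that makes every fixed direction uniform. Economical substitutes for Haar-distributed rotations have been studied, for example by \citet{KM2015} and \citet{ZM2026}, but their guarantees are approximate. A mixture model must integrate to one, so we need exact uniformity.

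\medskip
\noindent\textbf{Main results}\quad We call a model with the property in question a \emph{DMS model}. It is \emph{regular} if, as in the Euclidean case, the estimate of the parameter can be moved in every direction by moving the observation.
\begin{enumerate}
\item We describe all DMS models. Each comes from a random orthogonal matrix $R$ such that $Rx$ is uniform on $\Omega_q$ for every $x\in\Omega_q$ (Section~\ref{sec:models}).
\item We prove that a regular DMS model exists on $\Omega_d$ if and only if $d\ge s(q)$, where $s(q)$ is the least number of infinitesimal rotations spanning every tangent space of $\Omega_q$ (Section~\ref{sec:least}).
\item We deduce that the optimal dimension is at most $2q-1$ and is $2q-\mathcal O(\log q)$. One extra dimension is enough exactly when $q\in\{1,2,3,6,7\}$ (Section~\ref{sec:size}).
\item Without assuming regularity, we prove that $\Omega_{q+1}$ carries no DMS model when $q=4$ or $q\ge8$, and that no bounded number of extra dimensions works for all $q$ (Section~\ref{sec:irregular}).
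\end{enumerate}

\noindent\textbf{Notation}\quad For $q\ge1$, $\Omega_q$ is the unit sphere of $\R^{q+1}$, with surface measure $\omega_q$ and area $|\Omega_q|$. The projective space $\Omega_q/\{\pm1\}$ is $\RP^q$, and its tangent bundle is $T\RP^q$. The orthogonal group is $O(q+1)$. We write $\norm{\cdot}$ for Euclidean and operator norms, and ``smooth'' means $C^\infty$. The exponent of $2$ in a positive integer $k$ is $v_2(k)$.

\section{Background}

\subsection{Mean Shift on the Sphere}

Given data $X_1,\dots,X_n\in\Omega_q$, a kernel $L\ge0$ and a bandwidth $h$, the directional KDE is
\begin{equation}\label{eq:kde}
\hat f_h(x)=\frac{c_{h,q,L}}{n}\sum_{i=1}^nL\Big(\frac{1-x^TX_i}{h^2}\Big),
\end{equation}
where $c_{h,q,L}$ makes it a probability density. Unless stated otherwise, we use the von Mises kernel $L(r)=e^{-r}$ and fix $\kappa=h^{-2}$. The components of \eqref{eq:kde} are then the von Mises--Fisher densities $C_q(\kappa)e^{\kappa x^TX_i}$. One DMS step is
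\begin{equation}\label{eq:dms}
F(\mu;X_1,\dots,X_n)=\frac{\sum_ie^{\kappa\mu^TX_i}X_i}{\norm{\sum_ie^{\kappa\mu^TX_i}X_i}},
\end{equation}
which is defined when the denominator is nonzero.

\subsection{The Lifted Mixture Model}\label{sec:lift}

\citet{ZC2021} assign to a data point $X$ and a parameter $\mu\in\Omega_q$ the von Mises--Fisher density on $\Omega_{q+1}$ with concentration $\kappa$ and mean direction
\[
\Big(X\sqrt{1-(\mu^TX)^2},\ \mu^TX\Big).
\]
They average these densities over the dataset and take the component label as the missing datum. If $y=(0,\dots,0,1)$ is observed, the EM update of $\mu$ is \eqref{eq:dms}. At the opposite pole it is the DMS step for the data $-X_i$.

Now suppose that $y=(u,t)$ with $u\ne0$, and let the dataset be the single point $X=u/\norm u$. Every $\mu$ with $\mu^TX=t$ solves the M-step. As $|t|<1$, there are several such points, and the update is not even unique.

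\section{Directional Mean Shift as an EM Algorithm at Every Observation}\label{sec:models}

\subsection{Definition and Structure}

A \emph{mixture scheme} on $\Omega_d$ is a smooth function $p(y|\mu,X)\ge0$ on $\Omega_d\times\Omega_q\times\Omega_q$ that is a probability density in $y$, and whose positivity set $U=\{y:p(y|\mu,X)>0\}$ does not depend on $(\mu,X)$. It turns a dataset into the model $P(y|\mu)=\frac1n\sum_ip(y|\mu,X_i)$. If $y\in U$ is observed and the label is missing, the Q-function is, up to a constant,
\[
Q_y(\nu|\mu)=\frac{\sum_ip(y|\mu,X_i)\log p(y|\nu,X_i)}{\sum_ip(y|\mu,X_i)}.
\]

\begin{definition}
A mixture scheme is a \emph{DMS model} if for every $y\in U$ there is $R(y)\in O(q+1)$ with the following property. For every dataset and every $\mu$, the point $F(\mu;R(y)X_1,\dots,R(y)X_n)$, when defined, is the unique maximizer of $Q_y(\cdot|\mu)$.
\end{definition}

This definition refers only to the algorithm, but it determines the form of the densities.

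\begin{restatable}{proposition}{structure}\label{prop:structure}
A mixture scheme is a DMS model if and only if
\begin{equation}\label{eq:form}
p(y|\mu,X)=|\Omega_q|\,c(y)\,C_q(\kappa)\,e^{\kappa\mu^TR(y)X}\qquad(y\in U),
\end{equation}
where $c$ is a smooth probability density with $\{c>0\}=U$ and $R:U\to O(q+1)$ is smooth. In that case, if $Y$ has density $c$, then $R(Y)x$ and $R(Y)^Tx$ are uniform on $\Omega_q$ for every $x\in\Omega_q$.
\end{restatable}

The proof, in Appendix~\ref{app:structure}, uses only datasets supported on two points. Conversely, the uniformity of $R(Y)x$ makes \eqref{eq:form} integrate to one for every $\kappa$. More generally, it makes
\[
P(y|\mu)=|\Omega_q|\,c(y)\,\hat f\big(R(y)^T\mu\big)
\]
a probability density for a directional KDE $\hat f$ with any kernel, weights and bandwidths. Under this model, $R(Y)^T\mu$ has density $\hat f$ for every $\mu$. Thus the KDE is the law of a pivot, just as it is in a Euclidean location family.

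\subsection{Explicit Models in Low Dimensions}

For $q=1,3,7$, regard $\Omega_q$ as the unit complex numbers, quaternions or octonions. Take $d=q$, $c$ constant and $R(y)x=yx$. Since $y\mapsto yx$ is an isometry, this is a DMS model with no extra dimension.

For $q=2$, regard $\Omega_2$ as the imaginary unit quaternions. Take $d=3$, $c$ constant and $R(y)x=yx\bar y$. Then $R(Y)$ is Haar distributed on $SO(3)$, and we obtain a DMS model on the sphere $\Omega_{q+1}$ used by \citet{ZC2021}. Its components are Bingham densities.

\section{The Dimension of a Regular Model}

\subsection{Assumptions}

In a DMS model with the single component $X$, the maximum likelihood estimate of $\mu$ is $R(y)X$. We call the model \emph{regular} if the following holds.
\begin{itemize}
\item\textbf{(R)} For every $X\in\Omega_q$, the map $y\mapsto R(y)X$ has rank $q$ at every point of $U$.
\end{itemize}
The Euclidean counterpart of this map is $y\mapsto X-y$, which has full rank. Condition (R) also holds for the models above and for those built on transitive groups. Our lower bound uses it at only one point of $U$, and Section~\ref{sec:irregular} drops it.

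We do not assume that $U=\Omega_d$. Together with (R), that would force $\Omega_d$ to be a fibre bundle over $\Omega_q$, which restricts the shape of the sample space and not only its dimension.

\subsection{The Least Dimension}\label{sec:least}

Let $s(q)$ be the least $d$ for which there are skew-symmetric matrices $A_1,\dots,A_d$ of order $q+1$ with
\begin{equation}\label{eq:span}
\operatorname{span}\{A_1x,\dots,A_dx\}=x^\perp\qquad\text{for all }x\in\Omega_q.
\end{equation}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
A regular DMS model for data on $\Omega_q$ exists on $\Omega_d$ if and only if $d\ge s(q)$. The pair $(c,R)$ can be chosen independently of the bandwidth.
\end{restatable}

Necessity follows by differentiating $R$. The substance of the theorem is that the infinitesimal condition \eqref{eq:span} is the only obstruction to exact uniformity. The $A_j$ need not span a Lie algebra, so there may be no group of dimension $d$ and no Haar measure to use.

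The idea of the proof is as follows. We start from a small $d$-dimensional patch of rotations tangent to the $A_j$. By \eqref{eq:span}, averaging over the patch nearly annihilates spherical harmonics of high degree. We then cancel the degrees $1,2,3,\dots$ in turn, each time adding finitely many translated patches with nonnegative weights. A cubature rule ensures that correcting degree $j$ disturbs no other positive degree up to $j^2$. The weights therefore decay faster than any power, and all the patches fit into one smooth model. The details are in Appendix~\ref{app:main}.

\subsection{The Size of the Least Dimension}\label{sec:size}

Condition \eqref{eq:span} embeds $T\RP^q$ in a trivial bundle of rank $d$. This connection between bilinear maps and immersions of projective spaces is classical; see \citet{AGJ1972}. The next proposition collects what known constructions and nonimmersion theorems imply for $s(q)$, and it contains no new topology.

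\begin{restatable}{proposition}{sizeprop}\label{prop:size}
The function $s$ is non-decreasing and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $2q-6\log_2q\le s(q)\le2q-1$ for $q\ge2$.
\item $s(2^k)=s(2^k+1)=2^{k+1}-1$ for $k\ge1$. The values $s(1),\dots,s(9)$ are $1,3,3,7,7,7,7,15,15$.
\item If $q=4$ or $q\ge8$, then $T\RP^q$ does not embed in a trivial bundle of rank $q+2$, and $s(q)\ge q+3$.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:size}. By Theorem~\ref{thm:main}, a regular model exists on $\Omega_q$ exactly for $q\in\{1,3,7\}$, and on $\Omega_{q+1}$ exactly for $q\in\{1,2,3,6,7\}$. In high dimensions the sample space must be about twice as large as the data space. For $q=512$ the optimal dimension is $1023$, whereas the smallest transitive group has dimension $131{,}328$.

\section{Lower Bounds without Regularity}\label{sec:irregular}

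One might hope to return to $\Omega_{q+1}$ by allowing $y\mapsto R(y)X$ to have critical points. For large $q$ this is impossible.

\begin{restatable}{theorem}{irregular}\label{thm:irregular}
Suppose that $\Omega_d$ carries a DMS model for data on $\Omega_q$, regular or not. Then
\begin{enumerate}[label=(\alph*)]
\item $d\ge q$, with equality only if $q\in\{1,3,7\}$;
\item $d\ge q+2$ if $q=4$ or $q\ge8$;
\item $d\ge q+\frac12\big(\sqrt q-\log_2q\big)-1$.
\end{enumerate}
\end{restatable}

A very degenerate critical point would concentrate too much probability for $R(Y)X$ to be uniform. On the other hand, a K-theory argument shows that such a point must occur for some $X$ when $d-q$ is small. See Appendix~\ref{app:irregular}. All our lower bounds are local in $y$, so they hold with any $d$-dimensional manifold in place of $\Omega_d$.

\section{Discussions}

We have determined the smallest sphere on which DMS is the EM algorithm of a regular model at every observation. One extra dimension suffices if only the poles are considered. Covering all observations requires $q-\mathcal O(\log q)$ extra dimensions, far fewer than a group would use. These results concern the model behind the algorithm. They leave the DMS iteration unchanged, and we make no claim that the random matrix of Theorem~\ref{thm:main} is cheap to sample.

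We have not settled the irregular case. There the least dimension lies between the bounds of Theorem~\ref{thm:irregular} and $s(q)$. For the sphere $\Omega_{q+1}$, the only undecided case is whether an irregular model exists for $q=5$. It would also be interesting to know the least dimension of a closed manifold carrying a regular model with everywhere positive density. Finally, the same question can be posed for mean shift on other compact homogeneous spaces, where we expect the answer to be the least number of Killing fields spanning every tangent space.

\begin{thebibliography}{99}
\bibitem[Adams(1962)]{Adams1962} J.~F. Adams. Vector fields on spheres. \emph{Ann. of Math.}, 75:603--632, 1962.
\bibitem[Adem et~al.(1972)]{AGJ1972} J.~Adem, S.~Gitler, and I.~M. James. On axial maps of a certain type. \emph{Bol. Soc. Mat. Mexicana}, 17:59--62, 1972.
\bibitem[Atiyah(1962)]{Atiyah1962} M.~F. Atiyah. Immersions and embeddings of manifolds. \emph{Topology}, 1:125--132, 1962.
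\bibitem[Borel(1949)]{Borel1949} A.~Borel. Some remarks about Lie groups transitive on spheres and tori. \emph{Bull. Amer. Math. Soc.}, 55:580--587, 1949.
\bibitem[Bruns et~al.(2005)]{BRW2005} W.~Bruns, T.~R\"omer, and A.~Wiebe. Initial algebras of determinantal rings, Cohen--Macaulay and Ulrich ideals. \emph{Michigan Math. J.}, 53:71--81, 2005.
\bibitem[Carreira-Perpi\~n\'an(2007)]{CP2007} M.~\'A. Carreira-Perpi\~n\'an. Gaussian mean-shift is an EM algorithm. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 29:767--776, 2007.
\bibitem[Davis(1984)]{Davis1984} D.~M. Davis. A strong non-immersion theorem for real projective spaces. \emph{Ann. of Math.}, 120:517--528, 1984.
\bibitem[Friedland and Libgober(2003)]{FL2003} S.~Friedland and A.~Libgober. Generalizations of the odd degree theorem and applications. \emph{Israel J. Math.}, 136:353--371, 2003.
\bibitem[Fulton(1998)]{Fulton1998} W.~Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.
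\bibitem[Hirsch(1959)]{Hirsch1959} M.~W. Hirsch. Immersions of manifolds. \emph{Trans. Amer. Math. Soc.}, 93:242--276, 1959.
\bibitem[Kothari and Meka(2015)]{KM2015} P.~Kothari and R.~Meka. Almost optimal pseudorandom generators for spherical caps. In \emph{Proc. STOC}, 2015. arXiv:1411.6299.
\bibitem[Montgomery and Samelson(1943)]{MS1943} D.~Montgomery and H.~Samelson. Transformation groups of spheres. \emph{Ann. of Math.}, 44:454--470, 1943.
\bibitem[Subbarao and Meer(2009)]{SM2009} R.~Subbarao and P.~Meer. Nonlinear mean shift over Riemannian manifolds. \emph{Int. J. Comput. Vis.}, 84:1--20, 2009.
\bibitem[Tchakaloff(1957)]{Tch1957} V.~Tchakaloff. Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. \emph{Bull. Sci. Math.}, 81:123--134, 1957.
\bibitem[Zhang and Chen(2021)]{ZC2021} Y.~Zhang and Y.-C. Chen. The EM perspective of directional mean shift algorithm. arXiv:2101.10058, 2021.
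\bibitem[Zilca and Mendelson(2026)]{ZM2026} T.~Zilca and G.~Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Theorems and Propositions}

Throughout, $H_k\subset L^2(\Omega_q)$ is the space of real spherical harmonics of degree $k$. Its dimension $D_k$ is at most $(k+1)^q$. A probability measure on $\Omega_q$ is uniform if and only if it annihilates $H_k$ for all $k\ge1$.

\subsection{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

\structure*

\begin{proof}
If \eqref{eq:form} holds, then $Q_y(\nu|\mu)$ is a constant plus a positive multiple of $\nu^T\sum_ie^{\kappa\mu^TR(y)X_i}R(y)X_i$. So the scheme is a DMS model.

Conversely, take a DMS model and fix $y\in U$. Write
\[
p(\mu,X)=p(y|\mu,R(y)^TX),\qquad u(\mu,X)=p(\mu,X)e^{-\kappa\mu^TX},
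\]
and let $S(\nu,X)$ be the spherical gradient of $\log p(\cdot,X)$ at $\nu$. We show that $u$ is constant. The dataset $\{X\}$ shows that $p(\cdot,X)$ has its unique maximum at $X$. In particular, $S(X,X)=0$.

Let $X'\ne\pm X$, and take the dataset with $k$ copies of $X$ and $k'$ copies of $X'$. The DMS step from $\mu$ is the unit vector $\nu=aX+a'X'$ with $a,a'>0$ and $a/a'=ke^{\kappa\mu^TX}/(k'e^{\kappa\mu^TX'})$. The first-order condition of the M-step reads
\begin{equation}\label{eq:foc}
a\,u(\mu,X)\,S(\nu,X)+a'\,u(\mu,X')\,S(\nu,X')=0.
\end{equation}
For fixed $\mu$, these points $\nu$ are dense in the shorter arc from $X$ to $X'$. By continuity, \eqref{eq:foc} holds for every $\mu$ and every $\nu=aX+a'X'$ in the open arc. Since $p(\cdot,X)$ is not constant on the arc, some such $\nu$ has $S(\nu,X)\ne0$. For this $\nu$, \eqref{eq:foc} shows that $u(\mu,X)/u(\mu,X')$ does not depend on $\mu$. Antipodal pairs are handled through a third point. Hence $u(\mu,X)=u_1(\mu)u_2(X)$ with positive factors, and
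\[
S(\nu,X)=\operatorname{grad}\log u_1(\nu)+\kappa(I-\nu\nu^T)X.
\]
Taking $X=\nu$ shows that $u_1$ is constant. Now $aS(\nu,X)=-a'S(\nu,X')\ne0$ on the open arc, so \eqref{eq:foc} gives $u_2(X)=u_2(X')$. Thus $u$ is constant, which is \eqref{eq:form}.

The function $c(y)=|\Omega_q|^{-1}\int p(y|\mu,X)\,\omega_q(d\mu)$ is a smooth probability density. The map $R$ is smooth because $2\kappa\mu^TR(y)X=\log p(y|\mu,X)-\log p(y|-\mu,X)$.

Finally, let $\lambda$ be the law of $R(Y)X$ minus the uniform law. Since $p$ integrates to one, $\int e^{\kappa\mu^Tx}\lambda(dx)=0$ for all $\mu\in\Omega_q$. By the Funk--Hecke formula, the kernel $e^{\kappa\mu^Tx}$ acts on $H_k$ as a positive multiple of the modified Bessel function $\mathcal I_{k+(q-1)/2}(\kappa)>0$. So $\lambda$ annihilates every $H_k$ and is zero. Exchanging $\mu$ and $X$ gives the claim for $R(Y)^T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

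The group $G=O(q+1)$ acts orthogonally on $H_k$ by $(\pi_k(g)\varphi)(x)=\varphi(g^Tx)$. The entries of $\pi_k(g)$ are polynomials of degree at most $k$ in the entries of $g$. For a finite measure $\sigma$ on $G$, put $\hat\sigma(k)=\int\pi_k(g)\,\sigma(dg)$. Then $\hat{\sigma*\sigma'}(k)=\hat\sigma(k)\hat{\sigma'}(k)$, and $\hat\sigma(0)$ is the mass of $\sigma$.

The representations $\pi_k$ are absolutely irreducible and pairwise inequivalent. For an operator $B$ on $H_j$, let $\phi_B(g)=D_j\operatorname{tr}(B^T\pi_j(g))$. Then $|\phi_B|\le D_j^2\norm B$, and Schur orthogonality for the Haar probability $dg$ gives
\begin{equation}\label{eq:schur}
\int\phi_B(g)\,\pi_k(g)\,dg=\begin{cases}B,&k=j,\\0,&k\ne j.\end{cases}
\end{equation}

Suppose that $A_1,\dots,A_d$ satisfy \eqref{eq:span}, and write $A(u)=\sum_ju_jA_j$. Fix a smooth probability density $\eta$ on $\R^d$ that is positive exactly on the open unit ball. The \emph{patch} $\sigma_\delta$ is the law of $e^{\delta A(u)}$ when $u$ has density $\eta$.

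\begin{lemma}\label{lem:patch}
There are $\delta_0>0$ and constants $C_r$ such that, for all $0<\delta\le\delta_0$ and all integers $k,r\ge1$:
\begin{enumerate}[label=(\roman*)]
\item the map $u\mapsto e^{\delta A(u)}x$ has rank $q$ on the unit ball, for every $x\in\Omega_q$;
\item $\norm{\hat\sigma_\delta(k)-I}\le\delta k/(2\delta_0)$;
\item $\norm{\hat\sigma_\delta(k)}\le C_r(\delta k)^{-2r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi_x(v)=e^{-A(v)}x$. By \eqref{eq:span} and compactness, there is $\delta_0>0$ such that $D\Psi_x(v)$ has range $\Psi_x(v)^\perp$ for all $x\in\Omega_q$ and $\norm v\le2\delta_0$. This gives (i). Decrease $\delta_0$ so that $\norm{A(u)}\le1/(2\delta_0)$ for $\norm u\le1$. Since $\pi_k$ is a subrepresentation of the $k$th tensor power of $\R^{q+1}$, we have $\norm{\pi_k(e^A)-I}\le k\norm A$ for skew-symmetric $A$. This gives (ii).

For a skew-symmetric matrix $E$, let $W_E$ denote differentiation along the vector field $z\mapsto Ez$ on $\Omega_q$. Put $V(v)=D\Psi_x(v)^+E\Psi_x(v)$, where $^+$ is the Moore--Penrose inverse. The rank of $D\Psi_x(v)$ is constant, so $V$ is smooth in $(v,x)$. For smooth $\psi$, the chain rule gives
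\[
(W_E\psi)(\Psi_x(\delta u))=\delta^{-1}\,V(\delta u)^T\,\nabla_u\big[\psi(\Psi_x(\delta u))\big].
\]
In an integral against a smooth weight supported in the closed unit ball, one integration by parts therefore removes $W_E$ at the cost of a factor $\delta^{-1}$. The new weight is supported in the same ball, and its derivatives are bounded uniformly in $x$ and $\delta\le\delta_0$.

The spherical Laplacian is $\sum_{a<b}W_{E_{ab}}^2$ with $E_{ab}=e_ae_b^T-e_be_a^T$, and it acts on $H_k$ as $-k(k+q-1)$. For $\varphi\in H_k$, applying it $r$ times and integrating by parts $2r$ times yields
\[
|(\hat\sigma_\delta(k)\varphi)(x)|=\Big|\int\eta(u)\,\varphi(\Psi_x(\delta u))\,du\Big|\le C_r'(\delta k)^{-2r}\int_{\norm u\le1}\big|\varphi(e^{-\delta A(u)}x)\big|\,du.
\]
Taking $L^2$ norms in $x$ and using Minkowski's inequality proves (iii).
\end{proof}

\mainthm*

\begin{proof}
Given a regular model, fix $y\in U$ and local coordinates there. The matrices $A_j=R(y)^T\partial_jR(y)$ are skew-symmetric, and $\partial_j(R(y)x)=R(y)A_jx$. So (R) at $y$ is exactly \eqref{eq:span}, and $d\ge s(q)$.

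Now let $d\ge s(q)$, and choose $A_1,\dots,A_d$ satisfying \eqref{eq:span}, padding with zeros if necessary.

\medskip\noindent\emph{Step 1: the recursion.}
For $j\ge1$, choose a probability measure $\lambda_j$ on $G$ with at most $(j^2+j+1)^{(q+1)^2}$ atoms that agrees with Haar measure on all polynomials of degree at most $j^2+j$. Such a cubature rule exists by Carath\'eodory's theorem, because the Haar mean of the vector of monomials lies in the convex hull of its values \citep[cf.][]{Tch1957}.

Put $\tau_0=\sigma_{\delta_0}$ and $m_0=1$. For $j\ge1$, let $\delta_j=\delta_0/j$. By Lemma~\ref{lem:patch}(ii), $\hat\sigma_{\delta_j}(j)$ has an inverse of norm at most $2$. Define successively
\[
E_j=\sum_{i<j}\hat\tau_i(j),\qquad B_j=-E_j\,\hat\sigma_{\delta_j}(j)^{-1},\qquad m_j=2D_j^2\norm{E_j},
\]
\[
\tau_j=\big((m_j+\phi_{B_j})\,\lambda_j\big)*\sigma_{\delta_j}.
\]
Since $|\phi_{B_j}|\le m_j$, the measure $\tau_j$ is a finite combination of translated patches with nonnegative weights. For $k\le j^2$, the rule $\lambda_j$ integrates $(m_j+\phi_{B_j})\pi_k$ exactly. By \eqref{eq:schur}, $\tau_j$ has mass $m_j$, and
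\begin{equation}\label{eq:gap}
\hat\tau_j(j)=-E_j,\qquad\hat\tau_j(k)=0\quad\text{for }1\le k\le j^2,\ k\ne j.
\end{equation}

\medskip\noindent\emph{Step 2: the masses decay rapidly.}
Let $M_j=\sum_{i\le j}m_i$. By \eqref{eq:gap}, an index $1\le i<j$ contributes to $E_j$ only if $i^2<j$. For these indices, and also for $i=0$, we have $\delta_ij\ge\delta_0\sqrt j$. Moreover, $\norm{\hat\tau_i(j)}\le m_i\norm{\hat\sigma_{\delta_i}(j)}$. Lemma~\ref{lem:patch}(iii) therefore gives, for every $r$,
\begin{equation}\label{eq:mass}
m_j\le2(j+1)^{2q}\,C_r\,\delta_0^{-2r}j^{-r}\,M_{j-1}.
\end{equation}
With $r=2q+2$ we get $M_j\le(1+Cj^{-2})M_{j-1}$. Hence $M=\lim_jM_j$ is finite. Substituting $M_{j-1}\le M$ into \eqref{eq:mass} shows that $m_j=\mathcal O(j^{-r})$ for every $r$.

\medskip\noindent\emph{Step 3: exact uniformity.}
Let $\sigma=M^{-1}\sum_{j\ge0}\tau_j$, a probability measure on $G$. Fix $k\ge1$. In the sum $\sum_j\hat\tau_j(k)$, the terms with $j<k$ add up to $E_k$. By \eqref{eq:gap}, the term $j=k$ is $-E_k$, and the terms with $j>k$ vanish. Thus $\hat\sigma(k)=0$, and
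\[
\int\varphi(gx)\,\sigma(dg)=\big(\hat\sigma(k)^T\varphi\big)(x)=0\qquad(\varphi\in H_k,\ x\in\Omega_q).
\]
So if $g$ has law $\sigma$, then $gx$ is uniform for every $x$.

\medskip\noindent\emph{Step 4: a smooth model on $\Omega_d$.}
List the translated patches of positive weight in order of their stage $j$. The $\ell$th one has weight $w_\ell$ in $\sigma$ and is the law of $g_\ell e^{\theta_\ell A(u)}$, where $g_\ell\in G$ and $0<\theta_\ell\le\delta_0$. The number of patches in stages $0,\dots,j$ is bounded by a polynomial in $j$, and each patch of stage $j$ has weight at most $m_j$. Hence $w_\ell=\mathcal O(\ell^{-r})$ for every $r$.

The balls in $\R^d$ with centres $z_\ell=e_1/\ell$ and radii $r_\ell=1/(8\ell^2)$ have disjoint closures. At the point $z=z_\ell+r_\ell u$ of the $\ell$th open ball, set
\[
c(z)=w_\ell\,r_\ell^{-d}\,\eta(u),\qquad R(z)=g_\ell\,e^{\theta_\ell A(u)},
\]
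and let $c=0$ elsewhere. Then $c$ is a probability density, and $R$ carries it to $\sigma$. The function $c(z)e^{\kappa\mu^TR(z)X}$ is a sum of smooth functions, one for each ball. The derivatives of order $r$ of the $\ell$th term are uniformly $\mathcal O(w_\ell r_\ell^{-d-r})$, which is summable. So the sum is smooth in $(z,\mu,X)$ and has compact support.

Transfer $c$ and $R$ to $\Omega_d$ by stereographic projection, including the Jacobian in $c$. By Step 3, formula \eqref{eq:form} defines a mixture scheme. It is a DMS model by Proposition~\ref{prop:structure}, and it is regular by Lemma~\ref{lem:patch}(i). Neither $c$ nor $R$ involves $\kappa$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}\label{app:size}

We use three published results.
\begin{itemize}
\item\textbf{(T1)} If $T\RP^q$ embeds in a trivial bundle of rank $d>q$, then $\RP^q$ immerses in $\R^d$ \citep{Hirsch1959}.
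\item\textbf{(T2)} Let $\alpha(m)$ be the number of ones in the binary expansion of $m\ge1$. Then $\RP^{2(m+\alpha(m)-1)}$ does not immerse in $\R^{4m-2\alpha(m)}$ \citep{Davis1984}.
\item\textbf{(T3)} Let $\gamma(q)$ be the number of integers in $[1,q]$ congruent to $0,1,2$ or $4$ modulo $8$. If $\RP^q$ immerses in $\R^{q+k}$, then $2^{\gamma(q)}$ divides $2^{i-1}\binom{q+i}{i}$ for every $i>k$ \citep{Atiyah1962}.
\end{itemize}
We also use the bound $v_2\binom Nk\le\lfloor\log_2N\rfloor$, which follows from Kummer's theorem on carries.

\sizeprop*

\begin{proof}
Put $\beta(x,v)=(v^TA_jx)_{j\le d}$. Condition \eqref{eq:span} says that this alternating bilinear map is nonzero whenever $x$ and $v$ are linearly independent. Restricting $\beta$ to a subspace shows that $s$ is non-decreasing. Clearly $s(q)\ge q$.

\emph{Upper bounds.} Identify $\R^{q+1}$ with the real polynomials of degree at most $q$. The Wronskian $x'v-xv'$ has degree at most $2q-2$ and vanishes only if $x$ and $v$ are dependent. Hence $s(q)\le2q-1$. If $q+1=2m\ge4$, use instead the complex polynomials of degree less than $m$. Their Wronskian has $2m-3$ complex coefficients and vanishes only if $x$ and $v$ are dependent over $\mathbb C$. Appending the imaginary part of their Hermitian inner product detects dependence over $\R$. Hence $s(q)\le4m-5=2q-3$ for odd $q\ge3$. Left multiplication by the seven imaginary octonion units gives $s(7)\le7$.

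\emph{Lower bounds.} A tangent vector of $\RP^q$ is a pair $\pm(x,v)$ with $x\in\Omega_q$ and $v\perp x$. So $\beta$ embeds $T\RP^q$ in a trivial bundle of rank $d$. The complement has total Stiefel--Whitney class $(1+a)^{-q-1}$, where $a$ generates $H^1(\RP^q;\mathbb Z/2)$. If $q=2^k$, this equals $(1+a)^{-1}(1+a^q)^{-1}$, whose coefficient of $a^{q-1}$ is $1$. Then $d-q\ge q-1$. Together with monotonicity and the upper bounds, this proves (b).

For (a), let $\ell=\lfloor\log_2q\rfloor\ge1$. If $q\le6\ell$, the lower bound follows from $s(q)\ge q$. Otherwise put $m=\lfloor q/2\rfloor-\ell+1$. Then $1\le m<2^\ell$, so $\alpha(m)\le\ell$, and
\[
2(m+\alpha(m)-1)\le q,\qquad4m-2\alpha(m)\ge2q+2-6\ell>q.
\]
By (T1) and (T2), $s(q)>4m-2\alpha(m)$, which proves (a).

For (c), an embedding in rank $q+2$ would make $4\binom{q+3}3$ divisible by $2^{\gamma(q)}$, by (T1) and (T3). For $q=4,8,9$ this fails, since $8\nmid140$, $16\nmid660$ and $32\nmid880$. For $q\ge10$ it fails because $2+\lfloor\log_2(q+3)\rfloor<\gamma(q)$. Indeed, $\gamma(q)=6$ for $q=10,11$, $\gamma(q)=7$ for $12\le q\le15$, and $\gamma(q)\ge(q-1)/2>2+\log_2(q+3)$ for $q\ge16$.
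\end{proof}

\subsection{Proof of Theorem~\ref{thm:irregular}}\label{app:irregular}

Take a DMS model and fix $y_0\in U$. Replacing $R$ by $R(y_0)^TR$ preserves uniformity, so we assume that $R(y_0)=I$. In fixed coordinates at $y_0$, let $A_j=\partial_jR(y_0)$ and $S_{ij}=\partial_i\partial_jR(y_0)$. The derivative of $\Phi_x(y)=R(y)x$ at $y_0$ is the $(q+1)\times d$ matrix
\[
M(x)=(A_1x,\dots,A_dx).
\]

\begin{lemma}\label{lem:critical}
If $M(x)$ has rank $q-r$, then $d\ge q+r$. Suppose moreover that $d=q+1$ and $r=1$, and let $w\perp x$ be a unit vector orthogonal to the range of $M(x)$. Then the quadratic form $(w^TS_{ij}x)_{i,j}$ is definite on the plane $\ker M(x)$.
\end{lemma}

\begin{proof}
The density $c$ is bounded below near $y_0$, so the $\epsilon$-ball about $y_0$ has probability at least a constant times $\epsilon^d$. By Taylor's theorem, $\Phi_x$ maps this ball into a coordinate box with $q-r$ sides $\mathcal O(\epsilon)$ and $r$ sides $\mathcal O(\epsilon^2)$. Since $\Phi_x(Y)$ is uniform, $\epsilon^d=\mathcal O(\epsilon^{q+r})$. This is the first claim.

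For the second, use orthogonal projection onto $x^\perp$ as a chart of $\Omega_q$ at $x$, with last coordinate along $w$. By the inverse function theorem, there are coordinates $(t,u)\in\R^{q-1}\times\R^2$ centred at $y_0$ in which $\Phi_x(t,u)=(t,g(t,u))$. Here $g=w^TR(y)x$ vanishes at $y_0$ together with its gradient. The form in question is therefore the Hessian of $g(0,\cdot)$ at $0$.

Fix a small $a>0$, and let $N_\epsilon=\{u:\norm u<a,\ |g(0,u)|<\epsilon\}$. For small enough $\rho$, the set $\{\norm t<\rho\}\times N_\epsilon$ is mapped into $\{\norm t<\rho\}\times(-2\epsilon,2\epsilon)$. Comparing probabilities gives $\operatorname{area}(N_\epsilon)=\mathcal O(\epsilon)$. If the Hessian were singular, $N_\epsilon$ would contain a rectangle with sides of orders $\epsilon^{1/2}$ and $\epsilon^{1/3}$. If it were nonsingular and indefinite, the Morse lemma would put $g(0,\cdot)$ in the form $u_1u_2$, and the area would be at least of order $\epsilon\log(1/\epsilon)$. Both cases contradict the bound.
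\end{proof}

The next lemma forces the rank of $M(x)$ to drop. It is in the spirit of the odd degree arguments for spaces of real matrices in \citet{FL2003}, with K-theory in place of parity. It rests on two further published results.
\begin{itemize}
\item\textbf{(T4)} Let $\Lambda$ be the complexified tautological line bundle on $\RP^q$. In complex K-theory, $\Lambda^2=1$, and $1-\Lambda$ has order $2^{\lfloor q/2\rfloor}$ \citep{Adams1962}.
\item\textbf{(T5)} For $\rho,a,b\ge1$, the variety of complex $(\rho+a)\times(\rho+b)$ matrices of rank at most $\rho$ has codimension $ab$ and degree
\[
\Delta=\prod_{i=1}^a\binom{\rho+i+b-1}{b}\Big/\binom{i+b-1}{b}
\]
\citep[Section~14.4]{Fulton1998}. Its coordinate ring has a graded Ulrich module of rank one \citep{BRW2005}. After a shift of grading, this finitely generated module has Hilbert series $\Delta/(1-t)^D$, where $D$ is the dimension of the affine variety.
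\end{itemize}

\begin{lemma}\label{lem:rank}
Let $1\le\rho<\min(q+1,d)$, $a=q+1-\rho$ and $b=d-\rho$. If $\operatorname{rank}M(x)>\rho$ for all $x\in\Omega_q$, then
\[
\lfloor q/2\rfloor\le ab-1+a\log_2(q+b).
\]
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the ring of complex polynomials in the entries of a $(q+1)\times d$ matrix. Take a finite graded free resolution over $\mathcal P$ of the module in (T5), with terms $\bigoplus_j\mathcal P(-j)^{n_{ij}}$. Comparing Hilbert series gives
\[
\sum_{i,j}(-1)^in_{ij}t^j=\Delta(1-t)^{ab}.
\]
The localization of the module at a matrix of rank greater than $\rho$ is zero, so the localized resolution is split exact. Evaluating the differentials at $M(x)$ therefore gives an exact complex of vector spaces for each $x\in\Omega_q$.

Since $M(-x)=-M(x)$, an entry of degree $k$ in a differential is multiplied by $(-1)^k$ when $x$ changes sign. So the complex descends to an exact complex of vector bundles on $\RP^q$, in which $\mathcal P(-j)$ becomes $\Lambda^j$. Its alternating sum vanishes in K-theory:
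\[
0=\Delta(1-\Lambda)^{ab}=2^{ab-1}\Delta\,(1-\Lambda).
\]
By (T4), $\lfloor q/2\rfloor\le ab-1+v_2(\Delta)$. Each of the $a$ numerators of $\Delta$ is a binomial coefficient with upper entry at most $q+b$. Hence $v_2(\Delta)\le a\log_2(q+b)$.
\end{proof}

\irregular*

\begin{proof}
Put $e=d-q$. By Lemma~\ref{lem:critical}, $e\ge0$ and $\operatorname{rank}M(x)\ge q-e$ for all $x\in\Omega_q$.

(a) If $e=0$, then \eqref{eq:span} holds, so $s(q)=q$. Proposition~\ref{prop:size} gives $q\in\{1,3,7\}$.

(b) By (a), it remains to exclude $e=1$. In that case the set $\Sigma=\{x:\operatorname{rank}M(x)=q-1\}$ is closed and symmetric. On $\Sigma$, the orthogonal projector $\Pi(x)$ onto $\ker M(x)$ is continuous and even. Hence
\[
\xi(x)=\sum_{i,j}\Pi(x)_{ij}\,S_{ij}x
\]
is continuous and odd on $\Sigma$. Extend it to a continuous odd map $\Omega_q\to\R^{q+1}$, by applying Tietze's theorem and taking the odd part. For $x\in\Sigma$ and $w$ as in Lemma~\ref{lem:critical}, the number $w^T\xi(x)$ is the trace of a definite form, so it is nonzero. Consequently the linear map
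\[
v\longmapsto\big(M(x)^Tv,\ \xi(x)^Tv\big)\in\R^{q+2}
\]
is injective on $x^\perp$ for every $x\in\Omega_q$. Its value is unchanged when $(x,v)$ is replaced by $(-x,-v)$. Thus $T\RP^q$ embeds in a trivial bundle of rank $q+2$, contrary to Proposition~\ref{prop:size}(c).

(c) We may assume that $q\ge4$ and $e\le\frac12\sqrt q$, since the claim is immediate otherwise. Apply Lemma~\ref{lem:rank} with $\rho=q-e-1$, so that $a=e+2$ and $b=2e+1\le q$. This gives
\[
\frac q2\le(e+2)\big(2e+2+\log_2q\big)\le2\Big(e+1+\tfrac12\log_2q\Big)^2.
\]
Taking square roots yields $e\ge\frac12(\sqrt q-\log_2q)-1$.
\end{proof}

\end{document}
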